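# Interior-Point Methods for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bellman update of a Wasserstein distributionally robust MDP is a convex program with one block of variables for each of the $N$ observed kernels. The standard bound on the number of Newton steps of an interior-point method grows like $\sqrt N$. We show that polynomial growth in $N$ is confined to rare values of the costs and the radius. The kernels are arbitrary, and only the costs and the radius receive a random perturbation of size $\sigma$. A path-following method on the ordinary logarithmic barrier then takes an expected number of steps that is polylogarithmic in $N$. If the barriers of the kernels are averaged, the bound does not involve $N$ at all: for the $\ell_2$ metric and a fixed radius it is $\tilde O(AS^{0.75}\sigma^{-0.5})$, with $S$ states and $A$ actions. The exponent of $\sigma$ is optimal. Without the perturbation, following the central path can require $\Omega(N^{1/3})$ steps, even with two states and one action.

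## 1 Introduction

The transition probabilities of a Markov Decision Process (MDP) are usually estimated from data, and a policy tuned to one estimate may do badly under another. *Distributionally Robust MDPs* (DR-MDPs) protect against a whole family of distributions over kernels (Xu and Mannor, 2010). In the model of Yang (2017), this family is a Wasserstein ball around $N$ observed kernels. Each epoch of Value Iteration (VI) then solves one convex program per state, typically with an interior-point method (IPM).

Grand-Clément and Kroer (2021) bound the cost of this approach by $O(N^{3.5}A^{3.5}S^{4.5}\log^2(\epsilon^{-1}))$, and they design a first-order method whose cost is linear in $N$. Their experiments end with a surprise: the running times of the IPM baselines also look nearly linear in $N$. They suggest that the solver exploits the structure of the program.

Structured linear algebra makes each Newton step linear in $N$. The known bound on the *number* of steps is still proportional to $\sqrt{NAS}$, which gives $N^{1.5}$ overall. In this paper we ask whether more kernels really require more Newton steps.

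**Our contributions**

*An iteration bound along the central path.* We introduce a computable number $\kappa\le\sqrt N$ that measures how strongly a single block reacts to the others. Newton's method can follow the central path with $\kappa$ in place of $\sqrt N$ in its step size (Theorem 1).

*Removing the number of kernels.* We perturb at most $A+1$ numbers, namely the costs and the radius. The expected number of steps is then polylogarithmic in $N$ for the ordinary barrier, and independent of $N$ for the averaged barrier (Theorem 4). This holds for all six Wasserstein setups of Grand-Clément and Kroer, with no assumption on the kernels. In five of them, the bound is also polynomial in $S$, $A$ and $\log(\epsilon^{-1})$.

*A lower bound.* For the $\ell_2$ metric, we construct instances whose central path cannot be tracked by fewer than $\Omega(N^{1/3})$ segments (Theorem 6). For the averaged barrier, this matches our dependence on the size of the perturbation.

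**Related works**

*Faster algorithms for DR-MDPs.* Yu et al. (2023) give dedicated Wasserstein Bellman updates for the $\ell_1$, $\ell_2$ and $\ell_\infty$ metrics. Where they apply, they remain faster than our method: our subject is the iteration complexity of the general-purpose approach. The recent complexity results of Zhong and Ye (2026) and Suilen and Pérez (2026) concern solving the Bellman equation, whereas we study a single update.

*IPMs with many scenarios.* Newton steps of linear cost go back to Birge and Qi (1988). Iteration bounds for barrier decomposition grow with the square root of the number of scenarios (Zhao, 2001). The closest earlier work is Mehrotra and Özevin (2010). They weight the barriers by the scenario probabilities, as our averaged barrier does, and obtain a bound independent of the number of scenarios under a probabilistic self-concordance *assumption*. We prove the control that we need, for arbitrary kernels and also for the unweighted barrier.

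The method of Lee and Sidford (2014) takes $\tilde O(\sqrt{\mathrm{rank}})$ steps, but the rank of our program is linear in $N$. We borrow their use of leverage scores and of a mixed $\ell_\infty$–$\ell_2$ norm. Counting steps by an integral along the path is due to Sonnevend et al. (1991).

*Smoothed analysis and lower bounds.* Our perturbation model follows Spielman and Teng (2004). The smoothed analysis of IPMs by Dunagan et al. (2011) controls the condition number and keeps the square-root factor. Our averaging step resembles the stability argument of Kalai and Vempala (2005). For general linear programs, polynomial lower bounds are due to Todd and Ye (1996) and Deza et al. (2008). We count segments as in Allamigeon et al. (2018).

**Notation.** We write $\Delta(n)$ for the probability simplex in $\mathbb R^n$, and $\mathcal U=\Delta(S)^A$. The vector $\mathbf 1$ has all entries equal to one, and $\preceq$ is the semidefinite order.

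## 2 Distributionally Robust MDP

We fix a state and omit its index. The data are the costs $c\in\mathbb R^A$, a discount factor $\lambda$, a value vector $v$, kernels $\hat y_1,\dots,\hat y_N\in\mathcal U$ and a radius $\theta>0$. With $w=\lambda v$, the Bellman update of type $p$ is (Grand-Clément and Kroer, 2021)

$$
F=\max\Big\{\min_a\Big(c_a+\frac1N\sum_{i=1}^N w^\top y_{i,a}\Big)\ \Big|\ y_i\in\mathcal U,\ \frac1N\sum_{i=1}^N d(y_i,\hat y_i)^p\le\theta^p\Big\}. \tag{1}
$$

For $p=\infty$, the last constraint becomes $d(y_i,\hat y_i)\le\theta$ for all $i$. Let $d_q$ be the $\ell_q$ metric. The six setups are $d_2$ with $p\in\{2,\infty\}$, and $d_1$ or $d_\infty$ with $p\in\{1,\infty\}$. A distribution $x\in\Delta(A)$ is *$\epsilon$-optimal* if its expected cost is at most $F+\epsilon$ for every feasible $(y_i)_i$.

**Perturbation model.** After rescaling, we take $w\in[0,1]^S$, nominal costs $\bar c\in[0,1]^A$ and $\epsilon\in(0,1]$. The nominal radius is $\bar\theta\in(0,2A]$, since no two kernels are further apart than $2A$. For $\sigma\in[0,1]$ and independent uniform variables $\zeta_0,\dots,\zeta_A$ on $[0,1]$, we set

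$$
c_a=\bar c_a+\sigma\zeta_a,\qquad \theta^p=\bar\theta^p(1+\sigma\zeta_0).
$$

For $p=\infty$ we keep $\theta=\bar\theta$. The kernels and $w$ are fixed before $\zeta$ is drawn.

### 2.1 Block formulation of the Bellman update

Kernel $i$ has a variable $z_i$ in a compact convex set $Z_i$. This variable consists of $y\in\mathcal U$ and the usual epigraph variables:

- For $d_2$: $\|y-\hat y_i\|_2^2\le t$.
- For $d_1$: $\pm(y-\hat y_i)\le u$, and we write $t=\mathbf 1^\top u$.
- For $d_\infty$: $\pm(y-\hat y_i)\le t\mathbf 1$.

For finite $p$ we add the harmless bound $t\le3A$. For $p=\infty$ we fix $t=\theta^2$ in the first case, add $t\le\theta$ in the second, and fix $t=\theta$ in the third.

The kernels are linked by $k\le A+2$ rows, divided into *groups*. The first group has one row per action, with $b_a=c_a$ and $(Lz)_a=w^\top y_a$. For finite $p$ there is a second group $\{+,-\}$, with

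$$
b_+=\theta^p/\bar\theta^p,\qquad (Lz)_+=-t/\bar\theta^p,\qquad b_-=(Lz)_-=0 .
$$

With one free variable $\gamma_G$ per group $G$, we have

$$
F=\max\Big\{\sum_G\gamma_G\ \Big|\ z_i\in Z_i,\ \ r_l:=b_l+\frac1N\sum_{i=1}^N(Lz_i)_l-\gamma_G\ge0\ \ \forall\, G,\ l\in G\Big\}. \tag{2}
$$

The second group penalizes any excess over the budget $\theta^p$ at the rate $\bar\theta^{-p}$. This penalty is exact. Indeed, (1) is a concave nondecreasing function of the budget that varies by at most $1$, so its slope beyond $\theta^p$ is at most $\theta^{-p}\le\bar\theta^{-p}$.

Only $b\in[0,2]^k$ is random in (2). We let $R=1$ for $p=\infty$ and $R=\max\{1,3A/\bar\theta^p\}$ otherwise, so that $\|Lz\|_\infty\le R$ on $Z_i$. We let $\nu=O(AS)$ be $k$ plus the number of inequalities of one set $Z_i$.

## 3 Interior-Point Methods for Wasserstein DR-MDP

**Barrier setup.** Let $\phi_i$ be the logarithmic barrier of $Z_i$, with derivatives taken within the affine hull of $Z_i$. The *central point* $z(\mu)$ minimizes

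$$
f_\mu=-\frac1\mu\sum_G\gamma_G+\frac1N\sum_{i=1}^N\phi_i(z_i)-\omega\sum_l\log r_l .
$$

We consider two weights. For $\omega=1/N$, all inequalities count equally, and this is the *ordinary* barrier. For $\omega=1$ we call it the *averaged* barrier.

We treat the slacks as one more block, with $z_0=r$, $\phi_0=-\sum_l\log r_l$, $m_0=\omega$ and $L_0=-I/\omega$. For $i\ge1$ let $m_i=1/N$ and $L_i=L$. Let $\mathcal T\subset\mathbb R^k$ consist of the vectors that sum to zero on each group. We call $\pi\in\mathbb R^k$ a *multiplier* if it sums to one on each group.

The point $z=(z_0,\dots,z_N)$ ranges over the affine space $b+\sum_jm_jL_jz_j\in\mathcal T^\perp$. On this space, $\sum_G\gamma_G=\pi^\top(b+\sum_jm_jL_jz_j)$ for every multiplier $\pi$. Hence $z$ is central if and only if some multiplier satisfies

$$
\nabla\phi_j(z_j)=L_j^\top\pi/\mu,\qquad j=0,\dots,N. \tag{3}
$$

For $j=0$ this reads $\pi_l=\omega\mu/r_l$.

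**Coupling between the blocks.** At an interior point $z$, let $H_j=\nabla^2\phi_j(z_j)$. We write $|\xi_j|=(\xi_j^\top H_j\xi_j)^{1/2}$, and $|\cdot|^*$ for the dual norm. With $U$ a basis matrix of $\mathcal T$, define

$$
Q_j=L_jH_j^{-1}L_j^\top,\qquad \bar Q=\frac1N\sum_{i\ge1}Q_i,\qquad W=\omega Q_0+\bar Q,\qquad M=U(U^\top WU)^{-1}U^\top .
$$

These are the $k\times k$ matrices that appear when the Newton system is solved by block elimination. We set

$$
\kappa_i^2=\min\{N,\operatorname{tr}(Q_iM)\}\quad(i\ge1),\qquad \kappa_0^2=\min\{\omega^{-1},\operatorname{tr}(Q_0M\bar QM)\},
$$

and $\kappa(z)=\max\{1,\kappa_0,\dots,\kappa_N\}$.

**Algorithm 1** (Path-following for the Wasserstein Bellman update)

1. Set $\mu=\mu_0:=6000\,kR\,\omega^{-3/2}$ and $\mu_*=\epsilon/(2\nu)$.
2. For each $i\ge1$, find $z_i$ with $|\nabla\phi_i(z_i)|^*\le10^{-3}\sqrt\omega$. Set $\gamma_G=-\omega\mu_0|G|$.
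3. While $\mu>\mu_*$:
   - set $\alpha=(100\sqrt\nu\,\kappa(z))^{-1}$ and $\mu\leftarrow\max\{\mu_*,\mu/(1+\alpha)\}$;
   - take one full Newton step on $f_\mu$.
4. Output $\sum_G\gamma_G$ and $x=(\pi_a)_a$, where $\pi$ is the multiplier of the Newton system at $(z,\mu)$.

We write

$$
\Lambda=\log\frac{3AS}{\omega\,\epsilon\min\{1,\bar\theta\}} .
$$

Step 2 is a standard analytic center computation, done separately for each kernel. From a mixture of $\hat y_i$ and the uniform kernel, it takes $O(\sqrt{AS}\,\Lambda)$ Newton steps (Nesterov, 2004, Section 4.2.5). We let $T$ be the number of iterations of Step 3. The next theorem is proved in Appendix A.

**Theorem 1.** *Algorithm 1 returns a value in $[F-\epsilon,F]$ and an $\epsilon$-optimal $x$. Each iteration takes $O(NA(S+A)+A^3)$ arithmetic operations, and*

$$
T\le1+400\sqrt\nu\int_{\mu_*}^{\mu_0}\kappa(z(\mu))\,\frac{d\mu}{\mu}.
$$

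Since $\kappa\le\sqrt N$, this recovers the classical bound $O(\sqrt{NAS}\,\Lambda)$ on every instance.

## 4 Convergence rate for Wasserstein balls

A large value of $\kappa$ forces the multiplier to react sharply to a change in $b$. The multiplier is bounded, so this cannot happen for most values of $b$. The following lemma makes this precise.

**Lemma 2.** *Fix $\mu$, and let $\pi(b)$ be the multiplier in (3). Then $\partial\pi/\partial b=-\mu M$. Suppose that $\sigma>0$, that $f$ is continuously differentiable, and that $f(\pi(b))$ stays in an interval of length $V$ over all perturbations. Then, for every row $l$,*

$$
\Big|\mathbb E\,\frac{\partial}{\partial b_l}f(\pi(b))\Big|\le\frac V\sigma .
$$

*Proof.* The central point is smooth in $b$, by the implicit function theorem. Differentiating (3) gives $\dot z_j=H_j^{-1}L_j^\top\dot\pi/\mu$, with $\dot\pi\in\mathcal T$. Feasibility gives $\dot b+W\dot\pi/\mu\in\mathcal T^\perp$, so $\dot\pi=-\mu M\dot b$.

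For $l\ne-$, condition on the other coordinates of $b$ and integrate the derivative over the range of $b_l$, which has length $\sigma$. For $l=-$, note that $M$ annihilates the indicator of each group, so $\partial\pi/\partial b_-=-\partial\pi/\partial b_+$. ∎

It remains to control the *maximum* of $\kappa_i$ over the kernels, since a union bound would bring back $N$. In each setup we proceed in two steps.

1. We dominate every $Q_i$ by one matrix that depends on $\pi$ and $\mu$, but not on $\hat y_i$. For $d_2$, this comes from the curvature of the ball. For $d_1$ and $d_\infty$, it comes from the fact that the sets $Z_i$ differ only in their right-hand sides.
2. We write the trace of this matrix against $M$ as a sum of derivatives in $b$, and apply Lemma 2.

This leads to the following constants. The details are in Appendix B.

| Metric | Type | $K$ |
|---|---|---|
| $d_2$ | $2$ or $\infty$ | $A\sqrt S+R$ |
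| $d_1$ | $1$ or $\infty$ | $RA^{2.5}S^{4.5}$ |
| $d_\infty$ | $\infty$ | $A^{1.5}S^{0.5}$ |
| $d_\infty$ | $1$ | $\min\{2^{O(AS)}R,\ A^3SR^2/\epsilon\}$ |

**Proposition 3.** *Let $\mu\in[\mu_*,\mu_0]$. If $\sigma>0$, then at the point $z(\mu)$,*

$$
\mathbb E\max_{i\ge1}\kappa_i^2=O(K\Lambda/\sigma),\qquad \mathbb E\,\kappa_0=O(A^{2.5}R\Lambda/\sigma).
$$

*For $d=d_2$ and $\omega=1$, we also have $\max_{i\ge1}\kappa_i^2=O((\sqrt S+R)/\mu)$ for every $b$.*

Our main result follows.

**Theorem 4.** *For all kernels $\hat y_1,\dots,\hat y_N$, Algorithm 1 satisfies the following bounds.*

1. *For the averaged barrier and $\sigma>0$,*
$$\mathbb E\,T=O\big(\sqrt{ASK/\sigma}\;\Lambda^{1.5}\big),$$
*and this bound does not depend on $N$.*
2. *For the ordinary barrier and $\sigma>0$,*
$$\mathbb E\,T=O\big(\sqrt{ASK/\sigma}\;\Lambda^{1.5}+A^3S^{0.5}R\,\Lambda^2/\sigma\big),$$
*where $N$ appears only inside the logarithm $\Lambda$.*
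3. *For the averaged barrier, $d=d_2$ and any $\sigma\ge0$,*
$$T=O\big(AS\,(S^{0.25}+R^{0.5})\,\epsilon^{-0.5}\big).$$

*Proof.* The numbers $\mu_*$ and $\mu_0$ are not random, and $\log(\mu_0/\mu_*)=O(\Lambda)$. We take expectations in Theorem 1 and exchange them with the integral. By Jensen's inequality,

$$
\mathbb E\,\kappa\le1+\mathbb E\,\kappa_0+\big(\mathbb E\max_{i\ge1}\kappa_i^2\big)^{1/2}.
$$

For $\omega=1$ we have $\kappa_0\le1$. Proposition 3 now gives the first two bounds. For the third, we integrate $\kappa=O\big(1+((\sqrt S+R)/\mu)^{1/2}\big)$ from $\mu_*=\epsilon/(2\nu)$ to $\mu_0$. ∎

The third bound applies directly to VI. Fix $\lambda$ and $\theta$, and suppose that $A\le\min\{N,S\}$. VI needs $O(S\log(\epsilon^{-1}))$ updates of accuracy $\Theta(\epsilon)$, so for $d_2$ it solves the DR-MDP in

$$
O\big(NA^2S^3(S^{0.25}+A^{0.5})\log(\epsilon^{-1})\,\epsilon^{-0.5}\big)
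$$

operations. This is below the bound $O(NA^{2.5}S^{3.5}\log(S)\log(\epsilon^{-1})\epsilon^{-1.5})$ for the first-order method of Grand-Clément and Kroer (2021).

**Remark 5 (Scope).** The first two bounds concern a single update, with a perturbation independent of $v$. They apply to Algorithm 1 on formulation (2), and we make no claim about the heuristics of a commercial solver. For $d_\infty$ with $p=1$, we do not obtain a bound that is polynomial in $S$, $A$ and $\log(\epsilon^{-1})$ simultaneously.

## 5 Lower bound for exceptional radii

Let $C\ge1$. We say that a family of line segments *$C$-tracks* the central path if, for every $\mu\in[\mu_*,\mu_0]$, it contains a point whose kernels agree entrywise with those of $z(\mu)$ up to a factor $C$. The steps of Algorithm 1 $2$-track the path (Appendix A). The definition allows segments of any length and direction, but it does not cover methods that move far from the path. We prove the next theorem in Appendix C.

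**Theorem 6.** *For every $C\ge1$ there is $c_C>0$ with the following property. For all large $N$, there is an instance with $d=d_2$, $p=2$, $S=2$, $A=1$ and $\bar\theta^2\in[1/128,1/64]$ on which $C$-tracking the central path requires at least $c_CN^{1/3}$ segments. This holds for both barriers, for all $\sigma,\epsilon\le c_CN^{-2/3}$, and for every outcome of the perturbation.*

Taking $\sigma=0$ shows that the perturbation cannot be dropped from the first two bounds of Theorem 4. Taking $N$ of order $\max\{\sigma,\epsilon\}^{-3/2}$ gives a lower bound of order $\max\{\sigma,\epsilon\}^{-1/2}$. Thus, for $d_2$ and $p=2$, the exponent of $\sigma$ in the first bound and the exponent of $\epsilon$ in the third are both optimal among methods that track the path.

## A Proof of Theorem 1

We use four standard facts about the logarithmic barrier $\phi$ of $n$ linear or convex quadratic inequalities (Nesterov, 2004, Sections 4.1–4.2). Let $|\xi|<1$.

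- **(F1)** The point $z+\xi$ is interior, and $(1-|\xi|)^2\nabla^2\phi(z)\preceq\nabla^2\phi(z+\xi)\preceq(1-|\xi|)^{-2}\nabla^2\phi(z)$.
- **(F2)** The vector $\nabla\phi(z+\xi)-\nabla\phi(z)-\nabla^2\phi(z)\xi$ has dual norm at most $|\xi|^2/(1-|\xi|)^2$ at $z+\xi$.
- **(F3)** We have $|\nabla\phi(z)|^*\le\sqrt n$.
- **(F4)** If the domain is bounded and $|\nabla\phi(z)-a|^*\le1/16$, then $a^\top(z'-z)\le2n$ for all $z'$ in its closure.

Applying (F1) to $\pm\xi$ gives, for every kernel block,

$$
\|L\xi\|_\infty\le R|\xi|,\qquad\text{and so}\qquad \eta^\top Q_i\eta=\max_{|\xi|\le1}(\eta^\top L\xi)^2\le R^2\|\eta\|_1^2 . \tag{4}
$$

**The Newton step.** For $\xi=(\xi_0,\dots,\xi_N)$, let $\|\xi\|_2^2=\sum_jm_j|\xi_j|^2$ and $\|\xi\|_\infty=\max_j|\xi_j|$. Let $P$ be the $\|\cdot\|_2$-orthogonal projection onto the orthogonal complement of the feasible directions. Explicitly,

$$
(P\xi)_j=H_j^{-1}L_j^\top\eta,\qquad \eta=M\sum_jm_jL_j\xi_j\in\mathcal T .
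$$

For a multiplier $\pi$, let $g(\pi)_j=H_j^{-1}(\nabla\phi_j-L_j^\top\pi/\mu)$. The Newton step of $f_\mu$ is $\xi=-(I-P)g(\pi)$, whatever the choice of $\pi$. The multiplier of the Newton system is the one for which $\xi=-g(\pi)$. We measure proximity to the path by

$$
\delta(z,\mu)=\|\xi\|_\infty+\kappa(z)\|\xi\|_2 .
$$

**Projection bound.** We claim that, for every $g$,

$$
\|(I-P)g\|_\infty+\kappa\|(I-P)g\|_2\le\|g\|_\infty+2\kappa\|g\|_2 . \tag{5}
$$

It suffices to show that block $j$ of $(I-P)g$ has norm at most $|g_j|+\kappa_j\|g\|_2$. This norm is always at most $m_j^{-1/2}\|g\|_2$, which handles the first term in the definition of $\kappa_j$. For $i\ge1$,

$$
|(Pg)_i|^2=\eta^\top Q_i\eta\le\operatorname{tr}(Q_iM)\,\eta^\top W\eta=\operatorname{tr}(Q_iM)\,\|Pg\|_2^2 .
$$

For $j=0$, split $g$ into its slack part $g'$ and its kernel part $g''$. Since $\|(I-P)g'\|_2\le\sqrt\omega\,|g_0|$, block $0$ of $(I-P)g'$ has norm at most $|g_0|$. Next, let $h=\frac1N\sum_{i\ge1}Lg_i$. Cauchy–Schwarz gives $hh^\top\preceq\|g\|_2^2\,\bar Q$, so

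$$
|(Pg'')_0|^2=h^\top MQ_0Mh\le\operatorname{tr}(Q_0M\bar QM)\,\|g\|_2^2 .
$$

This proves (5).

**Stability of $\kappa$.** Let $\chi_1,\chi_2,\dots$ be the eigenvalues of the form $\bar Q$ relative to the form $\omega Q_0$ on $\mathcal T$. Simultaneous diagonalization gives

$$
\omega\operatorname{tr}(Q_0M\bar QM)=\sum_n\frac{\chi_n}{(1+\chi_n)^2}. \tag{6}
$$

If $\chi$ changes by a factor of at most $\beta$, so does $\chi/(1+\chi)^2$. By (F1), a step with $\|\xi\|_\infty\le\delta<1$ changes each $Q_j$, and hence $M$, by a factor of at most $(1-\delta)^{-2}$. It therefore changes $\operatorname{tr}(Q_iM)$ and each $\chi_n$ by a factor of at most $(1-\delta)^{-4}$. So $\kappa$ changes by a factor of at most $(1-\delta)^{-2}$.

**Centering.** Suppose that $\delta=\delta(z,\mu)\le1/16$, and let $\pi$ be the multiplier of the Newton system. By (F2), block $j$ of $g(\pi)$ at the point $z+\xi$ has norm at most $\delta|\xi_j|/(1-\delta)^2$. By (5) and the stability of $\kappa$,

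$$
\delta(z+\xi,\mu)\le2(1-\delta)^{-4}\delta^2\le3\delta^2 . \tag{7}
$$

Repeated Newton steps therefore converge to $z(\mu)$, and their proximities sum to at most $1/13$. It follows that $\kappa(z)\le2\kappa(z(\mu))$. Each step changes every kernel entry by a relative amount of at most its proximity, so the kernels of $z$ and $z(\mu)$ agree up to a factor $2$.

**Updating $\mu$.** Let $\mu'=\mu/(1+\alpha')$ with $0\le\alpha'\le\alpha$, and let $n_j=H_j^{-1}\nabla\phi_j$. The Newton step for $\mu'$ is $(1+\alpha')\xi+\alpha'(I-P)n$. By (F3), both $\|n\|_\infty$ and $\|n\|_2$ are at most $\sqrt\nu$. If $\delta(z,\mu)\le1/64$, then (5) gives

$$
\delta(z,\mu')\le\frac{1.01}{64}+3\alpha\kappa\sqrt\nu\le\frac1{16}.
$$

By (7), one Newton step restores $\delta\le1/64$.

The same inequality shows that $\kappa(z(\mu'))\ge\kappa(z)/2$ for every $\mu'$ swept by the iteration. So each iteration but the last contributes at least $\frac12\kappa(z)\log(1+\alpha)\ge(400\sqrt\nu)^{-1}$ to the integral in Theorem 1.

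**Initialization.** At the start, $|r_l-\omega\mu_0|G||\le3R$ for $l\in G$. Hence $W\succeq\frac14\omega\mu_0^2I$, and (4) gives $\kappa_i\le1$ for $i\ge1$. Thus $\kappa\le\omega^{-1/2}$. For the multiplier $\pi_l=1/|G|$,

$$
|g(\pi)_0|\le\frac{6R}{\omega\mu_0},\qquad |g(\pi)_i|\le10^{-3}\sqrt\omega+\frac{2R}{\mu_0}.
$$

Both are at most $2\cdot10^{-3}\sqrt\omega$. Since $\sum_jm_j\le2$, (5) gives $\delta\le2\cdot10^{-3}(1+2\sqrt2)<1/64$.

**Accuracy.** The final multiplier satisfies $\pi_l=\omega\mu_*(1-\xi_{0,l}/r_l)/r_l>0$ and $|\nabla\phi_i-L^\top\pi/\mu_*|^*\le1/64$. In particular, $\pi^\top r\le2k\mu_*$. By (F4), for all $z_i'\in Z_i$,

$$
\pi^\top\Big(b+\frac1N\sum_iLz_i'\Big)\le\sum_G\gamma_G+\pi^\top r+2(\nu-k)\mu_*\le\sum_G\gamma_G+\epsilon .
$$

A feasible point of (1) gives a choice of $z'$ for which the rows $+$ and $-$ are nonnegative. So the worst-case cost of $x$, which is at least $F$, is at most $\sum_G\gamma_G+\epsilon$. Feasibility in (2) gives $\sum_G\gamma_G\le F$.

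**Cost of an iteration.** Each kernel Hessian is block diagonal with blocks of size at most two, up to a term of rank at most two. Each equality of $\mathcal U$ and each action row of $L$ involves a single action. By the Woodbury formula, we can apply $H_i^{-1}$ in $O(AS)$ operations and form $Q_i$ in $O(AS+A^2)$ operations. Then $M$ and $\kappa_0$ cost $O(A^3)$, and each $\kappa_i$ costs $O(A^2)$. ∎

## B Proof of Proposition 3

All quantities are evaluated at $z(\mu)$. There, $\omega Q_0$ is diagonal with entries $D_l=\omega\mu^2/\pi_l^2$. Define

$$
E_l=\frac{\mu M_{ll}}{\pi_l}=-\frac{\partial\log\pi_l}{\partial b_l}\ge0 .
$$

The smallest slack in a group is at most $k\omega\mu$, and two slacks of a group differ by at most $6R$. So $1\le1/\pi_l\le k+6R/(\omega\mu)$. Lemma 2 and the inequality $M_{ll}\le1/D_l$ give

$$
\mathbb E\,E_l=O(\Lambda/\sigma),\qquad E_l\le\frac{\pi_l}{\omega\mu}. \tag{8}
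$$

**Proof for $\kappa_0$.** Remove from each group one row with the largest $\pi_l$, and let $J$ be the set of remaining rows. We use $(\eta_l)_{l\in J}$ as coordinates on $\mathcal T$. Let $\tilde D$ and $\tilde Q$ be the matrices of $\omega Q_0$ and $\bar Q$ in these coordinates, and let $D=\operatorname{diag}(D_l)_{l\in J}$.

The removed row has the smallest $D_l$ in its group, so $D\preceq\tilde D\preceq kD$. Let $X=(D+\tilde Q)^{-1}$. Then $X_{ll}\le kM_{ll}$ for $l\in J$. Replacing $\tilde D$ by $D$ changes each eigenvalue in (6) by a factor of at most $k$, so

$$
\omega\kappa_0^2\le k\operatorname{tr}(DX\tilde QX).
$$

We have $X\tilde QX=X-XDX$ and $1/X_{ll}\le D_l+\tilde Q_{ll}$. Together with (4), this gives

$$
(X\tilde QX)_{ll}\le X_{ll}-D_lX_{ll}^2\le\tilde Q_{ll}X_{ll}^2\le4R^2X_{ll}^2 .
$$

Hence $\kappa_0^2\le4k^3R^2\sum_lE_l^2$, and $\kappa_0\le2k^{1.5}R\sum_lE_l$. We conclude by (8).

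**Proof for $d=d_2$.** Fix a kernel and omit its index. Let $\rho=t-\|y-\hat y\|_2^2$. For a direction $\xi=(\dot y,\dot t)$, with $\dot t=0$ if $p=\infty$, set

$$
\alpha_a^2=\sum_{s'}\frac{\dot y_{as'}^2}{y_{as'}^2},\qquad \beta_a^2=\frac{2\|\dot y_a\|_2^2}{\rho},\qquad \dot\rho=\dot t-2(y-\hat y)^\top\dot y .
$$

Then $|\xi|^2\ge\sum_a(\alpha_a^2+\beta_a^2)+(\dot\rho/\rho)^2$. Evaluating (3) in the direction $\dot y_a$ gives

$$
\frac{\pi_a}{\mu}|w^\top\dot y_a|=\Big|-\sum_{s'}\frac{\dot y_{as'}}{y_{as'}}+\frac{2(y_a-\hat y_a)^\top\dot y_a}{\rho}\Big|\le\sqrt S\,\alpha_a+\frac{2\sqrt2\,\|\dot y_a\|_2}{\rho}.
$$

We also have $|w^\top\dot y_a|\le\|\dot y_a\|_1\le\min\{\alpha_a,\sqrt S\|\dot y_a\|_2\}$. Multiplying the two inequalities and summing over the actions,

$$
\sum_a\pi_a(L\xi)_a^2\le\sqrt{2S}\,\mu\,|\xi|^2 . \tag{9}
$$

For $p=2$, the $t$-component of (3) is

$$
\frac1\rho=\frac{\pi_+}{\mu\bar\theta^2}+\frac1{3A-t}, \tag{10}
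$$

so $\pi_+\rho\le\mu\bar\theta^2$. Since $\|y-\hat y\|_2^2\le2A$ and $\rho\le3A$, Cauchy–Schwarz gives $\dot t^2\le(\rho^2+4A\rho)|\xi|^2\le7A\rho|\xi|^2$. Therefore

$$
\pi_+(L\xi)_+^2\le7A\bar\theta^{-2}\mu|\xi|^2\le3R\mu|\xi|^2 . \tag{11}
$$

By (9), (11) and Cauchy–Schwarz, every kernel satisfies

$$
\eta^\top Q_i\eta\le2\mu\Big(\sqrt{2S}\sum_a\frac{\eta_a^2}{\pi_a}+3R\,\frac{\eta_+^2}{\pi_+}\Big),
$$

where the last term is absent for $p=\infty$. Taking the trace against $M$,

$$
\max_{i\ge1}\kappa_i^2\le2\sqrt{2S}\sum_aE_a+6R\,E_+ .
$$

The two parts of (8) give the bound in expectation and the bound for every $b$.

**Proof for $d=d_1$ and $d=d_\infty$.** The sets $Z_i$ are polytopes with a common direction space $\mathcal V$ and a common inequality matrix $B$. A *circuit* is a nonzero $g\in\mathcal V$ for which $Bg$ has inclusion-minimal support. Every $\xi\in\mathcal V$ is a sum of circuits $g$ such that each nonzero entry of $Bg$ has the sign of the corresponding entry of $B\xi$ (Rockafellar, 1969). Let $\mathcal C$ be the set of nonzero vectors $Lg$, for $g$ a circuit, normalized in $\ell_\infty$ and taken up to sign. This finite set does not depend on the kernels.

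Fix a kernel and a direction $\xi$, and group the circuits of $\xi$ by their image. This gives $\xi=g_\circ+\sum_{e\in\mathcal C}g_e$, with $Lg_\circ=0$ and $Lg_e=\beta_e e$. The sign condition makes all cross terms in $|\xi|^2$ nonnegative, so $\sum_e|g_e|^2\le|\xi|^2$. By (4), (3) and (F3),

$$
|\beta_e|\le R|g_e|,\qquad |\beta_e|\,|\pi^\top e|=\mu|\nabla\phi_i^\top g_e|\le\mu\sqrt\nu\,|g_e| .
$$

Let $\psi(s)=\min\{R^2,\nu\mu^2/s^2\}$. Cauchy–Schwarz now gives, for all $i\ge1$,

$$
Q_i\preceq\sum_{e\in\mathcal C}\psi(\pi^\top e)\,ee^\top .
$$

An antiderivative $\Psi$ of $\psi$ takes values in an interval of length $4R\sqrt\nu\,\mu$. By the first part of Lemma 2,

$$
\psi(\pi^\top e)\,e^\top Me=-\frac1\mu\sum_le_l\,\frac{\partial}{\partial b_l}\Psi(\pi^\top e).
$$

The second part of Lemma 2 then yields

$$
\mathbb E\max_{i\ge1}\kappa_i^2\le\frac{4R\sqrt\nu}{\sigma}\sum_{e\in\mathcal C}\|e\|_1 .
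$$

It remains to count the elements of $\mathcal C$.

- *Case $d_\infty$, $p=\infty$.* A circuit moves mass between two entries of one action. So $\mathcal C$ consists of at most $A$ coordinate vectors.
- *Case $d_1$.* Up to sign, the rows of $B$ are $y_{as'}$, $u_{as'}\pm y_{as'}$ and $\mathbf 1^\top u$. The rows that vanish on a circuit $g$ cut out a line in $\mathcal V$. Let $\mathcal V_a$ be the space of directions $(y_a,u_a)$ with $\mathbf 1^\top y_a=0$ that satisfy the vanishing entrywise rows of action $a$. Only the row $\mathbf 1^\top u$ remains, so $\sum_a\dim\mathcal V_a\le2$. If $g$ is nonzero at $n_a\ge1$ entries $(a,s')$, then $\dim\mathcal V_a\ge\max\{1,n_a-1\}$. Hence $g$ involves at most two actions and four entries. Each choice of entries leaves $O(1)$ patterns of vanishing rows. So $|\mathcal C|=O(A^2S^4)$, and $\|e\|_1\le3$ on $\mathcal C$.
- *Case $d_\infty$, $p=1$.* A circuit is determined up to scale by the support of $Bg$, so $|\mathcal C|\le2^\nu$. Alternatively, (4) gives $Q_i\preceq kR^2I$, and Lemma 2 with $f(\pi)=\pi_l$ gives $\mathbb E\,M_{ll}\le1/(\mu\sigma)$. Hence $\mathbb E\max_i\kappa_i^2\le k^2R^2/(\mu_*\sigma)=O(A^3SR^2/(\epsilon\sigma))$. ∎

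## C Proof of Theorem 6

**The instance.** Let $n$ be the largest even integer with $144^2C^4n^3<N$. For $N$ large, $n\ge2$ and $n=\Theta(N^{1/3})$. Let $h=1/(4n)$. We take $w=(1,0)$ and write $y_i=(1-q_i,q_i)$. The observed kernels and the radius are

$$
\hat q_i=\frac14+ih\quad(i\le n),\qquad \hat q_i=\frac1{16}\quad(i>n),\qquad \bar\theta^2=\frac1{128}+\frac nN .
$$

Let $\sigma,\epsilon\le n/N$, so that $\bar\theta^2\le\theta^2\le\frac1{128}+\frac{2n}N$. We only use values $\mu\in[n/(8N),9n/N]$. These lie in $[\mu_*,\mu_0]$, because $\nu=7$. They also satisfy $\mu\le\tau h^2$, where $\tau=144n^3/N<1/(144C^4)$.

**The kernels for a given multiplier.** For $\ell\in[1/4,1/2]$, set $\pi_+=\bar\theta^2/(4\ell)\le1/2$ and $\pi_-=1-\pi_+$. Let each $z_i$, $i\ge1$, solve (3), and let $\rho_i=t_i-2(q_i-\hat q_i)^2$. By (10), $\rho_i<3-t_i$. Since $\rho_i+3-t_i\ge1$, we get $3-t_i\ge1/2$, and so

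$$
\frac1{4\ell}\le\frac\mu{\rho_i}\le\frac1{4\ell}+2\mu,\qquad 0.9\mu\le\rho_i\le2\mu .
$$

The $q$-component of (3) is

$$
1=\frac\mu{q_i}-\frac\mu{1-q_i}+\frac{4\mu}{\rho_i}(\hat q_i-q_i).
$$

It forces $q_i\le1/2$. With $\Delta_i=\hat q_i-\ell$, it then gives

$$
\Big|q_i-\frac{\ell\mu}{q_i}-\Delta_i\Big|\le3\mu .
$$

Since $\mu\le h^2$ and $3\mu\le h/2$, we deduce that

$$
\frac{\Delta_i}2\le q_i\le3\Delta_i\quad\text{if }\Delta_i\ge h,\qquad q_i\le\frac{\mu}{|\Delta_i|}\le\tau h\quad\text{if }\Delta_i\le-h . \tag{12}
$$

For $i>n$, the same inequality gives $\ell\mu/q_i\ge\ell-\frac1{16}-3\mu\ge\frac23\ell$. Hence $q_i\le1.5\mu$, and

$$
\frac1{128}+\frac\mu2\le t_i\le\frac1{128}+2\mu .
$$

For $i\le n$ we have $0\le t_i\le\frac12+2\mu$.

**Every $\ell$ occurs on the central path.** These blocks, together with $r_l=\omega\mu/\pi_l$, form a central point exactly when

$$
\frac1N\sum_it_i+\bar\theta^2\omega\mu\Big(\frac1{\pi_+}-\frac1{\pi_-}\Big)=\theta^2 .
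$$

The second term lies in $[0,2\mu]$. At $\mu=n/(8N)$, the left side is at most $\frac1{128}+\frac n{2N}+4\mu=\bar\theta^2\le\theta^2$. At $\mu=9n/N$, it is at least

$$
\Big(1-\frac nN\Big)\Big(\frac1{128}+\frac\mu2\Big)>\frac1{128}+\frac{2n}N\ge\theta^2 .
$$

By continuity, equality holds for some $\mu$ in between. For $m=0,\dots,n/2$, let $z^{(m)}$ be a central point obtained in this way with $\ell=\frac14+2mh$.

**No segment tracks three of these points.** Let $m_1<m_2<m_3$, and set $\alpha=(m_2-m_1)h$ and $\beta=(m_3-m_2)h$. Consider the kernels $i=m_1+m_2$ and $j=m_2+m_3$. At the three central points, $\Delta_i$ takes the values $\alpha,\ -\alpha,\ -\alpha-2\beta$, and $\Delta_j$ takes the values $2\alpha+\beta,\ \beta,\ -\beta$.

Suppose that three points of one segment track them. Let $(X_1,Y_1)$, $(X_2,Y_2)$, $(X_3,Y_3)$ be their coordinates $(q_i,q_j)$. These numbers are positive, and by (12),

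$$
X_1\ge\frac\alpha{2C},\qquad Y_2\ge\frac\beta{2C},\qquad Y_1\le3C(2\alpha+\beta),\qquad X_2,X_3,Y_3\le C\tau h .
$$

Collinearity means that

$$
(X_1-X_3)(Y_2-Y_3)=(X_2-X_3)(Y_1-Y_3).
$$

Since $\alpha,\beta\ge h$, the left side is at least $\alpha\beta/(16C^2)$. The right side is at most $3C^2\tau h(2\alpha+\beta)\le9C^2\tau\alpha\beta$. This contradicts $\tau<1/(144C^4)$.

Each segment therefore tracks at most two of the $n/2+1$ points $z^{(m)}$, and at least $n/4=\Omega(N^{1/3})$ segments are needed. Since $n/N=\Theta(N^{-2/3})$, the theorem follows. ∎
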